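\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\wfomc}{\textsc{wfomc}}
\newcommand{\w}{\textsc{w}}
\newcommand{\Acyclic}{\mathit{Acyclic}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}

\title{Weighted First Order Model Counting with a DAG Axiom\\ by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted First Order Model Counting (WFOMC) underlies exact inference in many statistical relational models. Malhotra and Serafini proved that it takes polynomial time in the domain size for two-variable logic with counting quantifiers (C$^2$), even when one predicate must form a Directed Acyclic Graph (DAG). The existing proofs treat universally quantified sentences and then reach C$^2$ through a chain of reductions. We give a short, self-contained proof of the full theorem, including cardinality constraints and source and sink predicates. It rests on one recurrence: add a source in all possible ways, multiply by the domain size, and divide by the number of sources. It needs no inclusion-exclusion, Skolemization, elimination of counting quantifiers or interpolation.
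\end{abstract}

\section{Introduction}

Models in Statistical Relational Learning, such as Markov logic networks \citep{RD06}, assign probabilities to the interpretations of a logical language. Exact inference in them comes down to \emph{Weighted First Order Model Counting} (WFOMC), that is, to evaluating
\begin{equation*}
\wfomc(\Psi,n)=\sum_{\omega\models\Psi}\w(\omega),
\end{equation*}
where $\omega$ ranges over interpretations on $n$ elements and $\w(\omega)$ is the weight of $\omega$. A class of sentences is \emph{domain-liftable} if, for each fixed member and fixed weights, this sum can be computed in time polynomial in $n$. The two-variable fragment is domain-liftable \citep{VdB11,VMD14}, and so is C$^2$, its extension with counting quantifiers \citep{K21}. With three variables the problem can be $\#\mathrm{P}_1$-hard \citep{BVGS15}.

Relations such as ancestry are acyclic, which no first-order sentence can express. \citet{MS23} showed that C$^2$ stays domain-liftable when one predicate is required to be a \emph{Directed Acyclic Graph} (DAG). They split off sets of sources and apply inclusion-exclusion, following the classical enumeration of DAGs \citep{R73}. \citet{MBS25} developed this into a general method of counting by splitting. \citet{KKWW26} gave another proof, based on graph polynomials. All these arguments apply directly only to sentences $\forall xy.\,\Phi(x,y)$ with $\Phi$ quantifier-free. They reach C$^2$ through three further results: Skolemization with negative weights \citep{VMD14}, an encoding of counting quantifiers by cardinality constraints, and the removal of those constraints by interpolation \citep{K21}.

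In this paper we prove the theorem directly for C$^2$, by answering the following question in two ways:
\begin{center}
\emph{How many acyclic interpretations with one marked source are there?}
\end{center}
We count all acyclic interpretations, recording a bounded amount of information about each element, and test the sentence only at the end. The sentence therefore need not survive the deletion of elements, and none of the three reductions is needed. The only tool we keep from the earlier proofs is Scott's normal form, which we prove below. We claim a simpler proof, not a faster algorithm.

The argument combines two known ideas. Counting plain labelled DAGs by removing one marked source at a time comes from \citet{GPV21} and \citet{PV25}. Growing an interpretation one element at a time is the domain recursion of \citet{VdB11} and \citet{TK23}, and \citet{SKKWC26} handle counting quantifiers within it by giving each element a vector of witness counters. Our contribution is to observe that one more counter reveals the number of sources, so that the DAG axiom costs just a division at each step.

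\section{Background}

We fix notation, recall the normal form, and illustrate the counting argument on plain DAGs.

\subsection{Basic Notation}

We write $[n]=\{1,\dots,n\}$. Vectors are bold, and $\bz^{\bb}=\prod_h z_h^{b_h}$. The coefficient of a monomial $M$ in a polynomial $F$ is $F[M]$.

\subsection{First Order Logic}

Sentences are built from equality and finitely many unary and binary predicates, without constants or function symbols. Remark~\ref{rem:arity} covers other arities. An \emph{interpretation} on $[n]$ gives a truth value to each ground atom.

\subsubsection{Counting Quantifiers and Cardinality Constraints}

A C$^2$ sentence uses only the variables $x,y$ and the quantifiers $\forall$, $\exists$, $\exists^{\geq k}$, $\exists^{\leq k}$, $\exists^{=k}$. The \emph{cardinality vector} $\bmu(\omega)$ lists, for each predicate $P$, the number $\mu_P$ of ground atoms of $P$ true in $\omega$. A \emph{cardinality constraint} $\Gamma$ is any condition on $\bmu$ that can be tested in time polynomial in $n$.

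The following is Scott's standard device of naming subformulas \citep{S62,GOR97}.

\begin{lemma}\label{lem:scott}
For every C$^2$ sentence $\Phi$ there is a sentence
\begin{equation}\label{eq:scott}
\Phi^*=\forall x.\Big(\psi(x)\land\bigwedge_{h=1}^{m}\big(P_h(x)\leftrightarrow\exists^{\geq k_h}y.\,\varphi_h(x,y)\big)\Big),
\end{equation}
with new unary predicates $P_h$ and quantifier-free $\psi,\varphi_h$, such that on every nonempty domain, forgetting the $P_h$ is a bijection from the models of $\Phi^*$ to those of $\Phi$.
\end{lemma}

\begin{proof}
Express all quantifiers by $\exists^{\geq k}$ and Boolean connectives. An innermost quantified subformula has the form $\exists^{\geq k}y.\,\varphi(x,y)$ or $\exists^{\geq k}x.\,\varphi(y,x)$, where $\varphi$ need not mention both variables. Replace it by $P(x)$ or $P(y)$ respectively, with $P$ new, and record the definition $\forall x.(P(x)\leftrightarrow\exists^{\geq k}y.\,\varphi(x,y))$. Repeat until a quantifier-free formula $\theta(x,y)$ remains. Each new predicate is defined from earlier ones, so every interpretation has exactly one expansion satisfying the definitions. In that expansion $\theta(c,d)$ has the truth value of $\Phi$ for all $c,d$. Take $\psi(x)=\theta(x,x)$.
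\end{proof}

\subsubsection{Types and Tables}

A \emph{1-type} is a truth assignment to all atoms $P(x)$ and $Q(x,x)$, for $P$ unary and $Q$ binary. A \emph{2-table} is a truth assignment to all atoms $Q(x,y)$ and $Q(y,x)$. In an interpretation, each element has a 1-type and each ordered pair of distinct elements has a 2-table. If $c\neq d$ have 1-types $i,j$ and $(c,d)$ has 2-table $l$, we call $ijl$ the \emph{2-type} of $(c,d)$. It determines the truth of every quantifier-free formula at $(c,d)$ and at $(d,c)$.

\subsection{WFOMC}

Weights are \emph{symmetric}. Each predicate $P$ has two real weights, $w(P)$ for its true ground atoms and $\bar w(P)$ for its false ones, and $\w(\omega)$ is the product over all ground atoms. Hence, if $N_{\bmu}$ is the number of models of $\Psi$ on $[n]$ with cardinality vector $\bmu$,
\begin{equation}\label{eq:weights}
\wfomc(\Psi\land\Gamma,n)=\sum_{\bmu\models\Gamma}N_{\bmu}\prod_P w(P)^{\mu_P}\,\bar w(P)^{\,n^{\mathrm{arity}(P)}-\mu_P}.
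\end{equation}
Evaluating this sum takes polynomially many arithmetic operations, and polynomially many bit operations for rational weights. So it suffices to compute the integers $N_{\bmu}$.

\subsection{Counting Directed Acyclic Graphs}\label{sec:dag}

A DAG is a directed graph with no directed cycle, and in particular no loop. A \emph{source} is a node with no incoming edge, and a \emph{sink} is a node with no outgoing edge. We need two facts.

\begin{itemize}
\item Observation 1. A nonempty finite DAG has a source. Otherwise, walking backwards along edges would eventually repeat a node.
\item Observation 2. A source lies on no cycle. Hence a graph on $[n]$ in which $n$ is a source is a DAG exactly when its restriction to $[n-1]$ is a DAG.
\end{itemize}

As an illustration, let $D_n(X,Y)$ count the DAGs on $[n]$, with a factor $X$ for each source and $Y$ for each other node. When $n$ is added as a source, each old node either receives an edge from $n$ or does not. So $G_n=X\cdot D_{n-1}(X+Y,2Y)$ counts the DAGs in which $n$ is a source. Counting pairs of a DAG and one of its $s$ sources in two ways gives
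\begin{equation*}
s\cdot D_n[X^sY^{n-s}]=n\cdot G_n[X^sY^{n-s}].
\end{equation*}
From $D_1=X$ we obtain $D_2=X^2+2XY$ and $D_3=X^3+9X^2Y+15XY^2$. This is the decomposition of \citet{GPV21} and \citet{PV25}, written with polynomials.

\section{WFOMC with DAG Axiom}

We now repeat the argument of Section~\ref{sec:dag}, with finitely many kinds of element in place of two. Proposition~\ref{prop:add} adds a source and Proposition~\ref{prop:double} is the double count. The theorem follows by iterating them.

\begin{definition}
Let $R$ be a binary predicate. An interpretation is \emph{acyclic}, or satisfies $\Acyclic(R)$, if the pairs $(c,d)$ with $R(c,d)$ true are the edges of a DAG. Sources and sinks always refer to the graph of $R$.
\end{definition}

Fix a C$^2$ sentence $\Phi$ and its normal form \eqref{eq:scott}. Interpretations now include the predicates $P_h$. Put $\varphi_0(x,y)=R(y,x)$ and $K=\max(1,k_1,\dots,k_m)$.

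\begin{definition}
The \emph{state} of an element $c$ in $\omega$ is the pair $(i,\ba)$, where $i$ is the 1-type of $c$ and
\begin{equation*}
a_h=\min\big(K,\ |\{d:\omega\models\varphi_h(c,d)\}|\big),\qquad h=0,\dots,m.
\end{equation*}
A state is \emph{good} if $i\models\psi(x)$ and, for each $h\geq1$, $i\models P_h(x)$ exactly when $a_h\geq k_h$.
\end{definition}

The number of states does not depend on $n$. An element is a source exactly when $a_0=0$, and $\omega\models\Phi^*$ exactly when all elements have good states.

Take a variable $t_P$ for each predicate and a variable $X_{i,\ba}$ for each state. In the subscript of $X$, an entry larger than $K$ is read as $K$. Writing $(i_c,\ba_c)$ for the state of $c$ in $\omega$, define
\begin{equation*}
M(\omega)=\bt^{\bmu(\omega)}\prod_{c}X_{i_c,\ba_c},
\qquad
F_n=\sum_{\omega\text{ acyclic on }[n]}M(\omega),
\qquad F_0=1.
\end{equation*}
The sum includes every acyclic interpretation, whether or not it satisfies $\Phi^*$.

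To describe the effect of a new element, let $\be_{ijl}$ and $\be'_{ijl}$ be the $0/1$ vectors of truth values of $(\varphi_h(x,y))_{h=0}^m$ and $(\varphi_h(y,x))_{h=0}^m$ under the 2-type $ijl$. Let $\be_j$ be that of $(\varphi_h(x,x))_{h=0}^m$ under the 1-type $j$. Let $t(j)$ and $t(l)$ be the monomials with one factor $t_P$ for each atom of a predicate $P$ made true by $j$ and by $l$, respectively. Auxiliary variables $\bz=(z_0,\dots,z_m)$ will collect the counters of the new element. For a 1-type $j$ and a polynomial $F$ in the $t$ and $X$ variables, define $T_jF$ in two steps.
\begin{enumerate}
\item For all states $(i,\ba)$ simultaneously, substitute
\begin{equation}\label{eq:subst}
X_{i,\ba}\ \longmapsto\sum_{l\,\models\,\neg R(x,y)}t(l)\;X_{i,\,\ba+\be_{ijl}}\;\bz^{\be'_{ijl}}.
\end{equation}
\item Expand. In each term, replace the whole $\bz$-part $\bz^{\bb}$ (also when $\bb=\bm 0$) by $t(j)\,X_{j,\,\bb+\be_j}$.
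\end{enumerate}
Both steps are linear in $F$. Let $T$ be the sum of the $T_j$ over all $j\models\neg R(x,x)$.

\begin{proposition}\label{prop:add}
For $n\geq1$, the polynomial $TF_{n-1}$ is the sum of $M(\omega)$ over the acyclic interpretations $\omega$ on $[n]$ in which $n$ is a source.
\end{proposition}

\begin{proof}
By Observation 2, such an $\omega$ is given by independent choices of an acyclic $\omega'$ on $[n-1]$, a 1-type $j\models\neg R(x,x)$ for $n$, and a 2-table $l_c\models\neg R(x,y)$ for each pair $(c,n)$ with $c<n$. Let $(i_c,\ba_c)$ be the state of $c$ in $\omega'$.

The $\varphi_h$ are quantifier-free, so their values on old pairs do not change. The pair $(c,n)$ adds $\be_{i_cjl_c}$ to the counters of $c$. The earlier truncation is harmless, as $\min(K,\min(K,a)+e)=\min(K,a+e)$ for $e\geq0$. The counters of $n$ receive $\be'_{i_cjl_c}$ from each pair $(n,c)$, and $\be_j$ from $(n,n)$. Hence, with $\bb=\sum_{c<n}\be'_{i_cjl_c}$,
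\begin{equation*}
M(\omega)=\bt^{\bmu(\omega')}\cdot t(j)\,X_{j,\,\bb+\be_j}\cdot\prod_{c<n}t(l_c)\,X_{i_c,\,\ba_c+\be_{i_cjl_c}}.
\end{equation*}
This is the term of $T_jM(\omega')$ obtained by picking the summand $l_c$ of \eqref{eq:subst} in the factor of each $c$. Now sum over all choices of $\omega'$, $j$ and the $l_c$.
\end{proof}

For a monomial $M$, let $s(M)$ be its total degree in the variables $X_{i,\ba}$ with $a_0=0$. Thus $\omega$ has exactly $s(M(\omega))$ sources.

\begin{proposition}\label{prop:double}
For $n\geq 1$, we have $F_n[M]=0$ if $s(M)=0$, and otherwise
\begin{equation}\label{eq:rec}
F_n[M]=\frac{n}{s(M)}\,(TF_{n-1})[M].
\end{equation}
\end{proposition}

\begin{proof}
The first claim is Observation 1. For the second, count the pairs $(\omega,c)$ where $\omega$ is acyclic on $[n]$, $M(\omega)=M$, and $c$ is a source of $\omega$. Each such $\omega$ occurs in $s(M)$ pairs, so there are $s(M)\,F_n[M]$ pairs. Exchanging the names of $c$ and $n$ preserves acyclicity and $M(\omega)$. So each of the $n$ elements occurs in as many pairs as the element $n$ does, which is $(TF_{n-1})[M]$ by Proposition~\ref{prop:add}.
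\end{proof}

\begin{theorem}[\citealp{MS23}]\label{thm:main}
Let $\Phi$ be a C$^2$ sentence and $\Gamma$ a cardinality constraint. Then $\wfomc(\Phi\land\Acyclic(R)\land\Gamma,n)$ is computable in time polynomial in $n$.
\end{theorem}

\begin{proof}
Let $n\geq1$. Starting from $F_0=1$, compute $F_1,\dots,F_n$ by Proposition~\ref{prop:double}. In $F_n$, set $X_{i,\ba}=1$ for the good states and $X_{i,\ba}=0$ for the others. This keeps exactly the acyclic models of $\Phi^*$. Set also $t_{P_1}=\dots=t_{P_m}=1$. The bijection of Lemma~\ref{lem:scott} leaves $R$ and the other original predicates unchanged. So the result is $\sum_{\bmu}N_{\bmu}\bt^{\bmu}$ for $\Psi=\Phi\land\Acyclic(R)$, and \eqref{eq:weights} gives the answer.

Every polynomial in this computation has a fixed number of variables and degree $O(n^2)$, hence polynomially many terms. Applying \eqref{eq:subst} to one term takes fewer than $n$ multiplications by fixed polynomials, each of which increases the sum of the coefficients by at most a constant factor. The coefficients of each of $F_0,\dots,F_n$ sum to at most the number of interpretations on $[n]$, which is $2^{O(n^2)}$. So we perform polynomially many operations on non-negative integers of $O(n^2)$ bits.
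\end{proof}

\begin{remark}\label{rem:arity}
The conventions of Section 2 on arities and on $\Gamma$ lose nothing. A nullary predicate, or a cardinality constraint nested inside $\Phi$, is removed by splitting into cases on its truth value. For a predicate $P$ of arity $r\geq3$, put $P(x,\dots,x)$ into the 1-types, and put the atoms of $P$ that use both $x$ and $y$ into the 2-tables. The proof then applies unchanged to the ground atoms with at most two distinct elements. The other $q=n^r-n-(2^r-2)\binom n2$ ground atoms of $P$ affect neither $\Phi$ nor acyclicity, so we multiply the final polynomial by $(1+t_P)^q$.
\end{remark}

\subsection{Source and Sink}

The axiom $\Acyclic(R,\mathit{Source},\mathit{Sink})$ requires in addition that the unary predicates $\mathit{Source}$ and $\mathit{Sink}$ hold exactly at the sources and at the sinks.

\begin{corollary}[\citealp{MS23}]
Theorem~\ref{thm:main} also holds with $\Acyclic(R,\mathit{Source},\mathit{Sink})$ in place of $\Acyclic(R)$.
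\end{corollary}

\begin{proof}
As in the original paper, add to $\Phi$ the conjuncts $\forall x.(\mathit{Source}(x)\leftrightarrow\neg\exists y.R(y,x))$ and $\forall x.(\mathit{Sink}(x)\leftrightarrow\neg\exists y.R(x,y))$, which are in C$^2$.
\end{proof}

\begin{example}
Sources and sinks can also be read directly from the states. Let $R$ be the only predicate, and take $\varphi_1=R(x,y)$, $K=1$ and $t_R=1$. Write $I,A,B,C$ for the variables with $\ba=(0,0),(0,1),(1,0),(1,1)$. They mark isolated nodes, other sources, other sinks and the remaining nodes. With $z=z_1$, the operator $T$ substitutes
\begin{equation*}
I\mapsto I+zB,\qquad A\mapsto A+zC,\qquad B\mapsto(1+z)B,\qquad C\mapsto(1+z)C,
\end{equation*}
and then replaces $z^0$ by $I$ and every positive power of $z$ by $A$. We get $F_1=I$, $F_2=I^2+2AB$, and
\begin{align*}
TF_2&=I^3+4IAB+AB^2+2A^2B+4ABC,\\
F_3&=I^3+6IAB+3AB^2+3A^2B+12ABC.
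\end{align*}
So $12$ of the $25$ DAGs on three nodes have exactly one source and one sink. They are the six paths and the six transitive tournaments.
\end{example}

\section*{Conclusion}

The domain-liftability of C$^2$ with a DAG axiom and cardinality constraints follows from the single recurrence \eqref{eq:rec}. Bounded counters decide the sentence and also reveal the number of sources, which is exactly the factor by which marking a source overcounts. Since the recurrence has no negative terms, it is a natural starting point for sampling acyclic models.

\end{document}
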